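# Thinning a Uniform Array Without Loss of Worst-Case Multipath Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A uniform linear array of $M$ antennas with $P$ frequency samples identifies every noiseless scene of $r$ rays with distinct angles and distinct delays if $M+P>2r$. We ask how many of the antennas this guarantee needs. For $3\le M\le P$, it suffices to keep those on an addition chain, about $\log_2M$ of them. In this range, the minimum over all arrays on the half-wavelength grid, with unrestricted field of view, is of order $\log(2P)/\log(2P/M)$. For $M>P\ge4$, an explicit subarray of $O((M/P)\log^2(2M/P)\log P)$ antennas suffices, which is optimal on the grid up to the logarithmic factors. The subarrays also retain the Kruskal-rank guarantee $M+P-1$ of the full array.**

***Index Terms*—Addition chains, blind beamforming, identifiability, Khatri–Rao product, sparse arrays.**

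## I. Introduction

A blind beamformer that exploits space-time manifold structure recovers source signals together with the angles and delays of their rays. Since the receiver does not choose the propagation geometry, it is useful to know how many rays can be identified in *every* geometry.

Sidiropoulos and Liu [1] answered this for a uniform linear array (ULA) in incoherent multipath with small delay spread [2]. With $M$ antennas and $P$ samples per symbol, $r$ rays with distinct angles and distinct delays are identifiable from one snapshot if

$$M+P>2r. \tag{1}$$

For a ULA, $M$ measures both the aperture and the number of antennas. Which of the two does (1) depend on? We show that, when $M$ is at most comparable to $P$, it is almost entirely the aperture. For example, with $P=1025$, twelve adjacent antennas guarantee 518 rays. Twelve antennas at positions $0,1,2,4,\ldots,1024$ guarantee 1024 rays, exactly as many as the full array of 1025.

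Earlier identifiability results fall roughly into four groups:

i) *Additive conditions.* These include Kruskal's theorem [3], its generalization by Lovitz and Petrov [4], the Wax–Ziskind condition [5], and [1]. With $K$ physical antennas and one snapshot, they certify at best $2r<K+P$.

ii) *Almost-sure results.* Many more rays are identifiable if a null set of scenes is excluded [6]. Sørensen and De Lathauwer [7], [8] give stronger deterministic conditions, also for nonuniform arrays. These are rank conditions on the unknown scene, which hold generically in suitable ranges.

iii) *Coarray methods.* Nested arrays [9] emulate $M$ antennas with $O(\sqrt M)$, using second-order statistics of uncorrelated sources. Rays from a common source are fully correlated.

iv) *Universal sampling sets.* All sums of $r$ bivariate exponentials can be determined from nearly linearly many samples [10], in fact from $O(r\log r)$ [11]. Such sets must resolve $r$ rays with a common delay, and therefore involve at least $2r$ antennas.

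Ambiguities of thinned ULAs have been studied for the angle-only model [12], [13], where the Kruskal rank cannot exceed $K$. We know of no earlier result showing that (1) survives thinning. Our contributions are as follows:

- For $3\le M\le P$, every addition chain ending at $M-1$ retains (1) and the Kruskal-rank bound behind it (Theorem 1).
- For $M>P\ge4$, so does an explicit union of arithmetic progressions (Theorem 2).
- A converse holds for grid arrays of any aperture (Theorem 3). It shows that these constructions have optimal order whenever $M=O(P)$, and it gives the exact minimum in a range of cases (Corollary 1).
- If $M/P$ is bounded below one, $O(\log M)$ antennas allow recovery up to the bound (1) by Prony's method (Corollary 2).

Several ingredients have precedents. Doubling baselines are a familiar way to determine a single frequency [14]. Multiplying syndrome-type polynomials recalls power decoding [15], and our auxiliary polynomial is the interpolation step of Sudan [16]. We apply the matrix pencil [17] over a field of rational functions. The converse combines ambiguities at roots of unity, as in [12], with the Dirichlet argument used in additive number theory [18].

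### A. Organization

Section II states the model and Section III collects the background. Section IV contains the results, and Section V lists what remains open. All proofs of the new results are in the Appendix.

### B. Notation

We write $[n]=\{0,\ldots,n-1\}$. The symbol $\odot$ denotes the Khatri–Rao (columnwise Kronecker) product. The Kruskal rank $k_{\mathbf A}$ is the largest $k$ such that any $k$ columns of $\mathbf A$ are independent. Implied constants are absolute unless a subscript indicates otherwise.

## II. Data Model for a Thinned Array

Place $K$ antennas at a set $\mathcal R\subset\mathbb Z$ of positions, in half wavelengths. A *ray* is a pair $(z,w)$ of nonzero complex generators, which we call its angle and its delay. Physical rays have $|z|=|w|=1$. The frequency-domain model of [1, eq. (6)] becomes

$$\mathbf X=(\mathbf F\odot\mathbf A_{\mathcal R})\mathbf C^T,\qquad \mathbf A_{\mathcal R}=[z_i^m]_{m\in\mathcal R,\,i},\qquad \mathbf F=[w_i^p]_{p\in[P],\,i}.$$

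Equivalently, we observe

$$\mathbf x_{m,p}=\sum_{i=1}^r z_i^mw_i^p\,\mathbf c_i\in\mathbb C^N,\qquad m\in\mathcal R,\ p\in[P]. \tag{2}$$

Here $N$ is the number of snapshots, and $\mathbf c_i$ is the gain of ray $i$ times the symbol vector of its source. We assume only that $\mathbf c_i\ne\mathbf 0$, so any grouping of rays into sources is allowed.

A *scene* is a finite set of distinct rays with their vectors $\mathbf c_i$. A scene, or a set of rays, is *admissible* if its angles are pairwise distinct and its delays are pairwise distinct. A scene of $r$ rays is *identifiable* if no other scene of at most $r$ rays, admissible or not, gives the same data (2).

*Definition 1:* The array $\mathcal R$ is *$(M,P)$-lossless* if, for every $N\ge1$, every admissible scene with $2r<M+P$ is identifiable. The least size of such an $\mathcal R\subset\mathbb Z$ is $K^*(M,P)$.

## III. Background on Kruskal Rank and Recurrences

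For the full array $\mathcal R=[M]$, Lemmas 1 and 2 of [1] give

$$k_{\mathbf F\odot\mathbf A_{\mathcal R}}\ge\min(M+P-1,\,r)\quad\text{for every admissible set of }r\text{ rays}. \tag{3}$$

Both (1) and (3) are sharp for that array. If $z_i=w_i$, the response depends only on $m+p$, so $M+P$ such rays form a minimal dependent set. Splitting it in half gives two scenes with the same data. A lossless subarray therefore has exactly the worst-case threshold of the full array.

We will use sequences over the field $\mathbb K=\mathbb C(x)$. A finite or infinite sequence has *order at most $\kappa$* if it obeys a monic linear recurrence of degree at most $\kappa$ with coefficients in $\mathbb K$. A finite sequence can be extended by its recurrence. The following facts about infinite sequences are standard.

- **(R1)** Two sequences of order at most $\kappa$ that agree in their first $2\kappa$ terms are equal.
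- **(R2)** If $(T_m)$ has order at most $\kappa$, then so does $(T_{a+ih})_{i\ge0}$.
- **(R3)** For large $m$, there is a unique expansion $T_m=\sum_f\pi_f(m)f^m$ with distinct nonzero $f\in\overline{\mathbb K}$ and nonzero polynomials $\pi_f$. The $f$ are the nonzero roots of the minimal polynomial of $T$.
- **(R4)** If the minimal polynomial has degree $e$, then $[T_{i+j}]_{i,j\in[e]}$ is nonsingular.

Three results from number theory are needed for Corollary 1. The shortest addition chain for $n$ has length $(1+o(1))\log_2n$ [19]. For large $y$, the interval $[y-y^{0.525},y]$ contains a prime [20]. For fixed $P$, a subset of $[n]$ with no $P$-term arithmetic progression has size $o(n)$ [21].

## IV. Main Results

A *relation of size $s\ge1$* consists of $s$ distinct rays and nonzero weights $d_k\in\mathbb C$ such that

$$\sum_{k=1}^s d_kz_k^mw_k^p=0,\qquad m\in\mathcal R,\ p\in[P]. \tag{4}$$

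It is *balanced* if it contains an admissible subset of at least $s/2$ rays. This notion accounts for competing scenes that reuse the true angles or delays.

*Lemma 1 (Balanced Relations):* If $\mathcal R$ has no balanced relation of size at most $M+P-1$, then it is $(M,P)$-lossless and satisfies (3). ■

Call $\mathcal R\subseteq[M]$ a *$\nu$-chain* if it contains $0$, $1$ and $M-1$, and each element greater than $1$ is a sum of $\nu$ smaller elements of $\mathcal R$. Repeated and zero summands are allowed. A 2-chain is an ordinary addition chain with $0$ adjoined.

*Theorem 1:* Let $3\le M\le P$, and let $\nu\ge2$ satisfy

$$(\nu-1)(M-2)\le P. \tag{5}$$

Then every $\nu$-chain is $(M,P)$-lossless and satisfies (3). ■

*Remark 1:* The choice $\nu=2$ is always allowed. In particular, the $K\ge3$ antennas $\{0,1,2,4,\ldots,2^{K-2}\}$ guarantee independence of any $P+2^{K-2}$ admissible rays, provided that $2^{K-2}<P$. The general Khatri–Rao bound [1, Lemma 1] gives at most $P+K-1$. At the other extreme, the three antennas $\{0,1,M-1\}$ suffice if $P\ge\max(M,(M-2)^2)$.

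*Remark 2:* Angles and delays enter (2) symmetrically, so one may thin the frequency samples instead. Whenever $M,P\ge3$, the guarantee (1) therefore needs only $O((M+P)\log\min(M,P))$ of the $MP$ measurements.

To thin the antennas when $M>P$, we replace single antennas by progressions. Put $\kappa=\lceil M/P\rceil$, and let $\mathcal Q$ be the set of the first $\lfloor\log_2\kappa\rfloor+1$ primes. Define

$$\mathcal A(q,h,a)=\{a+ih:0\le i\le4q\kappa\}\cap[M].$$

*Theorem 2:* Let $M>P\ge4$. Let $\mathcal R$ be the union of the sets $\mathcal A(q,h,a)$ over

$$q\in\mathcal Q,\qquad h\in\{1,q,q^2,\ldots\}\text{ with }4h\le P,\qquad a\in\{0,\ (M-1)\bmod h\}.$$

Then $\mathcal R$ is $(M,P)$-lossless, satisfies (3), and has $O(\kappa\log^2\kappa\,\log P)$ elements. ■

The converse places no limit on the aperture.

*Theorem 3:* Let $\mathcal R\subset\mathbb Z$ be $(M,P)$-lossless with $K$ elements, and let $n\le M+P-2$ be an odd prime. For every $\gamma\not\equiv0\pmod n$, the numbers $\gamma m+p$ with $m\in\mathcal R$ and $p\in[P]$ cover all residues modulo $n$. Consequently $K\ge n/P$, and, if $n>P$,

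$$K\ge1+\frac{\log n}{\log\big(2n/(n-P)\big)}. \tag{6}$$

■

*Remark 3:* The ambiguities behind Theorem 3 are physical. They involve one source, one snapshot and unit-modulus generators, and both scenes are admissible. The delays can be confined to an arbitrarily short arc. The angles use the whole field of view.

*Corollary 1:* The minimum number of antennas behaves as follows.

a) Uniformly for $3\le M\le P$,
$$K^*(M,P)=\Theta\!\left(\frac{\log 2P}{\log(2P/M)}\right).$$

b) Fix $0.525<\alpha<1$ with $1/(1-\alpha)$ not an integer. For all sufficiently large $P$,
$$K^*(\lfloor P^\alpha\rfloor,P)=1+\left\lceil\frac1{1-\alpha}\right\rceil.$$

c) As $M\to\infty$,
$$(\tfrac12-o(1))\log_2M\le K^*(M,M)\le(1+o(1))\log_2M.$$

d) For $M>P\ge4$, $K^*(M,P)$ is $\Omega(\kappa+\log P)$ and $O(\kappa\log^2\kappa\,\log P)$.

e) For fixed $P\ge4$ and $M\to\infty$, $K^*(M,P)=(1-o(1))M$.

All the upper bounds are attained by subarrays of $[M]$. ■

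Part e) shows that the factor $\log^2\kappa$ in Theorem 2 cannot be replaced by a constant.

The rank bound (3) also yields a recovery procedure.

*Corollary 2:* Fix $\varepsilon>0$, and let $3\le M\le(1-\varepsilon)P$. There is an explicit subarray of $[M]$ with $O_\varepsilon(\log M)$ antennas from which every admissible scene with $2r<M+P$ can be recovered. Recovery requires only solving linear systems and finding the roots of one polynomial. ■

## V. Conclusions

When $M$ and $P$ are comparable, the worst-case guarantee $M+P>2r$ needs $\Theta(\log M)$ antennas on the grid. When $P$ is fixed and $M$ is large, it needs almost all $M$. The constant in Corollary 1c) and the logarithmic factors in Corollary 1d) remain undetermined.

These results concern the guaranteed number of rays in the absence of noise. Thinning reduces array gain, and it may lose particular scenes above the threshold that the full array resolves. We make no claim about conditioning.

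## Appendix

*Proof of Lemma 1:* A dependence among at most $M+P-1$ admissible rays gives a balanced relation. This proves (3).

Suppose that an admissible scene of $r$ rays, with $2r<M+P$, has the same data as a different scene of at most $r$ rays. Subtract the two expansions (2), merge identical rays, and drop those whose coefficient vector is zero. At least one ray remains. A linear functional on $\mathbb C^N$ that vanishes on none of the remaining vectors produces a relation.

Let $t$ of the true rays remain. The other $r-t$ also belong to the competing scene, so at most $t$ further rays remain. The relation is therefore balanced, and its size is at most $2t\le M+P-1$. ■

*Setting for Theorems 1 and 2:* By Lemma 1, it suffices to derive a contradiction from a balanced relation of size $s\le M+P-1$. Fix an admissible subset of $t\ge s/2$ of its rays, and call these rays *marked*. Each delay carries at most one marked ray. Define

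$$\sigma_m(x)=\sum_{k=1}^s\frac{d_kz_k^m}{x-w_k}.$$

Expanding at infinity and using (4) gives

$$\sigma_m(x)=O(x^{-P-1}),\qquad m\in\mathcal R. \tag{7}$$

*Proof of Theorem 1:* Let the relation have $L$ distinct delays.

Suppose first that $L\le P$. The corresponding Vandermonde vectors are independent, so $\sum d_kz_k^m=0$ over the rays at each delay, for $m=0,1$. Rays at one delay have distinct angles, so each delay carries at least three rays. Then $t\le s/3$, a contradiction.

Hence $D=L-P-1$ satisfies $0\le D\le M-2$. Let $g_m$ be $\sigma_m$ multiplied by the product of $x-w$ over the $L$ distinct delays. By (7), $g_m$ is a polynomial of degree at most $D$ for $m\in\mathcal R$.

Call a delay *simple* if it carries exactly one ray. If that ray is $(z,w)$, then

$$g_m(w)=g_0(w)z^m,\qquad g_0(w)\ne0. \tag{8}$$

The number of simple delays is at least

$$2L-s\ge2D+P-M+3>2D+(\nu-2)(M-2)\ge\nu D,$$

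where the strict inequality follows from (5). In particular, $g_0\not\equiv0$.

Let $m=a_1+\cdots+a_\nu$ be a step of the chain. The polynomial

$$g_mg_0^{\nu-1}-g_{a_1}\cdots g_{a_\nu}$$

has degree at most $\nu D$ and vanishes at every simple delay by (8). It is therefore zero. With $f=g_1/g_0$, induction along the chain gives $g_m/g_0=f^m$ for all $m\in\mathcal R$.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Taking $m=M-1$ gives $(M-1)\deg f\le D\le M-2$, so $f$ is constant.

By (8), all rays at simple delays have angle $f$, so at most one of them is marked. Thus every delay, with at most one exception, carries an unmarked ray. There are at most $s/2<P$ unmarked rays, whence $L\le P$. This is a contradiction. ■

*Proof of Theorem 2:* We need three Lemmas. The first two refer to the relation fixed above.

*Lemma 2 (Progressions Give Recurrences):* If $\{a+ih:0\le i\le\ell\}\subseteq\mathcal R$, then $(\sigma_{a+ih})_{i=0}^\ell$ has order at most $\kappa$.

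*Proof:* Since $(P+1)(\kappa+1)>s$, there is a polynomial

$$\psi(x,y)=\sum_{j=0}^e\psi_j(x)y^j,\qquad e\le\kappa,\quad\psi_e\not\equiv0,\quad\deg\psi_j\le P,$$

that vanishes at all points $(w_k,z_k^h)$. For $0\le i\le\ell-e$,

$$\sum_{j=0}^e\psi_j\,\sigma_{a+(i+j)h}=\sum_kd_kz_k^{a+ih}\,\frac{\psi(x,z_k^h)}{x-w_k}.$$

The right side is a polynomial, and the left side is $O(x^{-1})$ by (7). Both are therefore zero. Dividing by $\psi_e$ gives the recurrence. ■

A polynomial $\chi\in\mathbb C[x][y]$ is *primitive* if $\chi(x_0,\cdot)\not\equiv0$ for every $x_0\in\mathbb C$. Every nonzero polynomial over $\mathbb K$ can be scaled to a primitive one, uniquely up to a complex constant. For primitive $\chi$ and $n\ge1$, define $\chi^{[n]}$ by

$$\chi^{[n]}(x,y^n)=\prod_{\omega^n=1}\chi(x,\omega y).$$

This polynomial is primitive, its roots in $\overline{\mathbb K}$ are the $n$th powers of those of $\chi$ with multiplicity, and

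$$\deg_x\chi^{[n]}=n\deg_x\chi. \tag{9}$$

*Lemma 3 (Pencil Inequality):* Let $\{a+ih:0\le i\le\ell\}\subseteq\mathcal R$, and let $U$ be an infinite sequence over $\mathbb K$ with $U_i=\sigma_{a+ih}$ for $i\le\ell$. Suppose that $U$ has primitive minimal polynomial $\chi$, of degree $e\ge1$ in $y$ and degree $b$ in $x$. If $\ell\ge2e-1$, then

$$s\ge e(P+1)+(\ell-2e+2)\,b. \tag{10}$$

*Proof:* Put $n=\ell-2e+2$ and $\mathbf H_k=[U_{k+i+j}]_{i,j\in[e]}$. The entries of $\mathbf H_0$ and $\mathbf H_n$ have indices at most $\ell$. With $\mathbf v_k=(z_k^{ih})_{i\in[e]}$, it follows that

$$\mathbf H_n-y\mathbf H_0=\sum_k\frac{d_kz_k^a(z_k^{nh}-y)}{x-w_k}\,\mathbf v_k\mathbf v_k^T.$$

By the Cauchy–Binet formula,

$$Q(x,y)=\det(\mathbf H_n-y\mathbf H_0)\prod_{k=1}^s(x-w_k)$$

is a polynomial. By (7), $\deg_xQ\le s-e(P+1)$.

On the other hand, $\mathbf H_n=\mathbf E^n\mathbf H_0$, where $\mathbf E$ is the companion matrix of the recurrence. By (R4), $Q$ is a nonzero $\mathbb K$-multiple of $\det(\mathbf E^n-y\mathbf I)$, and hence of $\chi^{[n]}$. Since $\chi^{[n]}$ is primitive, the multiplier is a polynomial in $x$. Thus $\deg_xQ\ge nb$ by (9). ■

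*Lemma 4 (An Isolated Element):* Let $q_1,\ldots,q_n$ be distinct primes, and let $Z$ be a subset of an abelian group with $0<|Z|<2^n$. There are $f\in Z$ and an index $i$ such that no ratio $f'/f$ with $f'\in Z\setminus\{f\}$ has order a power of $q_i$.

*Proof:* Suppose that every $f\in Z$ has such a neighbor $f'$ for every $i$. We show by induction that $|Z|\ge2^n$, the case $n=0$ being trivial. Let $G$ be the subgroup of elements whose order is finite and has all its prime factors among $q_1,\ldots,q_{n-1}$. By induction, any coset of $G$ that meets $Z$ contains at least $2^{n-1}$ of its elements. An element and its $q_n$-neighbor lie in different cosets, so at least two cosets meet $Z$. ■

We now prove Theorem 2 in four steps. Note that $\kappa\ge2$ and $M-1\ge(\kappa-1)P$.

*Step 1: One recurrence describes all of $\mathcal R$.* The sets $\mathcal A(q,1,0)$ are nested intervals containing $\{0,\ldots,4\kappa-4\}$. By Lemma 2, the sequence $\sigma$ on the longest of them extends to an infinite sequence $T$ of order at most $\kappa$. We claim that

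$$\sigma_m=T_m,\qquad m\in\mathcal R. \tag{11}$$

Fix $q$ and use induction on the step. Consider $\mathcal A(q,qh,a')$, and write $a'=a+\delta h$ with $a=a'\bmod h$ and $0\le\delta<q$. Then $a$ is $0$ or $(M-1)\bmod h$. The elements with index $i<2\kappa$ equal $a+(\delta+qi)h$, where $\delta+qi<2q\kappa$. They lie in $\mathcal A(q,h,a)$, where (11) is already known. If there are further elements, Lemma 2, (R2) and (R1) extend (11) to them.

*Step 2: The minimal polynomial of $T$ has only constant roots.* Suppose otherwise, and apply Lemma 4 to its roots outside $\mathbb C$. There are at most $\kappa<2^{|\mathcal Q|}$ of them. We obtain a prime $q\in\mathcal Q$ and a nonconstant root $f$ such that

$$(f')^h\ne f^h\quad\text{for every other root }f'\text{ and every power }h\text{ of }q. \tag{12}$$

For constant roots $f'$, this is automatic.

Let $h$ be the largest power of $q$ with $4h\le P$, and let $a$ be either $0$ or $(M-1)\bmod h$. Since $4q\kappa h>M$, the set $\mathcal A(q,h,a)$ is the entire residue class of $a$ in $[M]$. Its last index is $\ell=\lfloor(M-1)/h\rfloor$, and

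$$\ell\ge4(\kappa-1)\ge2\kappa,\qquad\ell h\ge M-h.$$

Let $\chi_a$ be the primitive minimal polynomial of $U_i=T_{a+ih}$, with degrees $e\le\kappa$ in $y$ and $b$ in $x$. By (12) and (R3), the term with base $f^h$ does not cancel in $U$. Hence $f^h$ is a root of $\chi_a$.

Let $\varphi$ be the primitive irreducible polynomial of $f$. Since $f\notin\mathbb C$, we have $\deg_x\varphi\ge1$. All roots of $\varphi^{[h]}$ are conjugate to $f^h$, and $f^h$ is a simple root by (12). Thus $\varphi^{[h]}$ is irreducible and divides $\chi_a$. Gauss's lemma and (9) give $b\ge h$.

If $e\ge2$, then (10) and (11) give

$$
\begin{aligned}
s&\ge(P+1)+\ell h+(e-1)(P+1-2h)\\
&\ge M+2P+2-3h>M+P-1,
\end{aligned}
$$

which is impossible.

Therefore $e=1$ for both choices of $a$. Then $\varphi$ is linear in $y$, so $f\in\mathbb K$, and $U_i=U_0f^{hi}$ for all $i\ge0$. Comparison with (R3) shows that $\pi_f$ is a nonzero constant and that $U_0=\pi_ff^a$. The two residue classes contain $0$ and $M-1$, so (11) yields

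$$f^{M-1}=\sigma_{M-1}/\sigma_0.$$

By (7), the right side has degree at most $s-P-1\le M-2$. The left side has degree at least $M-1$. This contradiction completes Step 2.

*Step 3: Counting rays.* The monic minimal polynomial $\chi$ of $T$ now lies in $\mathbb C[y]$. Its degree $e$ is at most $\kappa$. Also $e\le s/(P+1)\le s/5$, by Lemma 3 on the initial interval if $e\ge1$, and trivially otherwise.

Since $e+2\le4\kappa-4$, the recurrence and (11) give

$$\sum_k\frac{d_k\chi(z_k)z_k^m}{x-w_k}=0,\qquad m=0,1,2.$$

Take residues at any delay. Three Vandermonde rows leave any three distinct angles independent, so the number of rays at that delay with $\chi(z_k)\ne0$ is either zero or at least four. At least $t-e$ marked rays have $\chi(z_k)\ne0$, and their delays are distinct. Hence

$$s\ge4(t-e)\ge4\left(\frac s2-\frac s5\right)>s,$$

a contradiction.

*Step 4: Counting antennas.* Let $n=|\mathcal Q|=O(\log\kappa)$. By Chebyshev's estimates, each $q\in\mathcal Q$ satisfies $q=O(n\log n)$ and $q/\log q=O(n)$. The intervals with $h=1$ contribute $O(\kappa n\log n)$ positions. For each $q$, the other progressions contribute at most $2(4q\kappa+1)\log P/\log q$. The total is $O(\kappa n^2\log P)$. ■

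*Proof of Theorem 3 and Remark 3:* Suppose that the numbers $\gamma m+p$ miss the residue $a$. Let $\omega$ be a primitive $n$th root of unity. The rays $(\omega^{\gamma k},\omega^k)$, $k\in[n]$, are admissible. With weights $d_k=\omega^{-ak}$ they form a relation, because

$$\sum_{k\in[n]}\omega^{k(\gamma m+p-a)}=0.$$

Split this relation into $(n+1)/2$ and $(n-1)/2$ rays. The larger scene has $2r=n+1<M+P$ and is not identifiable. This proves the covering property, and counting gives $KP\ge n$.

To shrink the delay spread, take $0<\lambda<1$ and make the substitutions

$$w_k\mapsto\frac{w_k+\lambda}{1+\lambda w_k},\qquad d_k\mapsto d_k(1+\lambda w_k)^{P-1}.$$

These preserve (4), since $(w+\lambda)^p(1+\lambda w)^{P-1-p}$ has degree less than $P$. The new delays are distinct and have unit modulus. They tend to $1$ as $\lambda\to1$, because $n$ is odd and so no $w_k$ equals $-1$. A common rotation places them in any prescribed arc.

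For (6), translate $\mathcal R$ so that it contains $0$, and put $\delta=(n-P)/(2n)$. If (6) fails, then $n\delta^{K-1}>1$. In the torus $(\mathbb R/\mathbb Z)^{K-1}$, consider the $n$ open cubes of side $\delta$ centered at the points $(\gamma m/n)_{m\in\mathcal R\setminus\{0\}}$, $\gamma\in[n]$. Two of them overlap.

Subtracting their indices gives $\gamma\not\equiv0$ such that each $\gamma m$, $m\in\mathcal R$, is congruent to an integer of absolute value less than $(n-P)/2$. These integers differ by at most $n-P-1$. The numbers $\gamma m+p$ therefore occupy at most $n-1$ residues, contrary to the covering property. ■

*Proof of Corollary 1:* For $3\le M\le P$, binary doubling and adding gives a 2-chain of size $O(\log M)$. For a better bound when $P/M\ge8$, put $\nu=1+\lfloor P/(M-2)\rfloor$ and $B=\lfloor(\nu+1)/2\rfloor\ge P/(2M)$. The numbers $\lfloor(M-1)/B^j\rfloor$, together with $0$ and $1$, form a $\nu$-chain. Indeed, each is $B$ copies of the next plus at most $B-1$ ones. Thus

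$$K^*\le3+\lfloor\log_B(M-1)\rfloor. \tag{13}$$

Fix $\alpha_0>0.525$, and let $P^{\alpha_0}\le M\le P$ with $P$ large. By [20], there is a prime $n$ with $P+M/2\le n\le M+P-2$. Then (6) gives

$$K^*\ge1+\frac{\log P}{\log(8P/M)}. \tag{14}$$

a) The upper bound follows from the binary chain if $P/M<8$, and from (13) otherwise. The lower bound follows from (14) if $M\ge P^{0.6}$ and $P$ is large. In the remaining cases, the claimed order is bounded.

b) Here $\log_B(M-1)\to1/(1-\alpha)-1$, while the right side of (14) tends to $1+1/(1-\alpha)$. Since $1/(1-\alpha)$ is not an integer, the two integer bounds eventually coincide.

c) The upper bound is Theorem 1 with [19]. For the lower bound, take $n=(2-o(1))M$ in (6).

d) The upper bound is Theorem 2. Bertrand's postulate and $K\ge n/P$ give $\Omega(\kappa)$. An $(M,P)$-lossless array is also $(P,P)$-lossless, so a) gives $\Omega(\log P)$.

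e) Let $n=(1-o(1))M$ be the largest prime not exceeding $M$, and let $\mathcal R$ be lossless. Suppose that a progression $\{m_0-p\delta:p\in[P]\}\subseteq[n]$ with $\delta\ne0$ avoids $\mathcal R$ modulo $n$. With $\gamma=\delta^{-1}\bmod n$, the numbers $\gamma m+p$ miss $\gamma m_0$, contrary to Theorem 3. By [21], $\mathcal R$ therefore omits only $o(n)$ residues. Theorem 2 gives $K^*\le M$. ■

*Proof of Corollary 2:* Put $r_0=\lfloor(M+P-1)/2\rfloor$ and $P'=P-r_0>\varepsilon P/2$. Choose an array satisfying (3) with $P'$ in place of $P$, as follows:

- If $M\le P'$, use the binary chain and Theorem 1.
- If $M>P'\ge4$, use Theorem 2, for which $\kappa\le\lceil2/\varepsilon\rceil$.
- Otherwise $M<6/\varepsilon$, and we use the full array.

In each case the array contains $0$ and $1$ and has $O_\varepsilon(\log M)$ elements.

For a polynomial $\Lambda(x)=\sum_{j=0}^{r_0}\Lambda_jx^j$, consider the linear equations

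$$0=\sum_{j=0}^{r_0}\Lambda_j\mathbf x_{m,p+j}=\sum_{i=1}^r\Lambda(w_i)z_i^mw_i^p\,\mathbf c_i,\qquad m\in\mathcal R,\ p\in[P'].$$

Since $r\le r_0\le M+P'-1$, the bound (3) shows that they hold exactly when $\Lambda(w_i)=0$ for every $i$. The monic solution of least degree is $\prod_i(x-w_i)$, which gives $r$ and the delays. As $r<P$, Vandermonde systems at antennas $0$ and $1$ then give $\mathbf c_i$ and $z_i\mathbf c_i$, and hence the angles. ■
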